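# LOCALITY OF BURES–WASSERSTEIN BARYCENTERS OF GRAPHS

Claude

*Autonomous unpublished manuscript*

Graphs with Laplacians $L_i$ can be averaged by taking the Bures–Wasserstein barycenter of the matrices $(L_i+rI)^{-1}$. This paper asks whether the average can have long-range connections when no input graph has any. The answer depends on the dimension of the space containing the nodes. In dimensions one and two, the edge weights of the barycenter decay exponentially with distance, for every fixed condition number and uniformly in the number $d$ of nodes. As a consequence, the multiplier bootstrap yields simultaneous confidence intervals for the edge weights once the sample size satisfies $n\gg\ln^5(dn)$. In dimension three locality fails. There are random graphs with bounded weights and bounded edge lengths whose barycenter puts a fixed total weight on arbitrarily long edges at one node.

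*MSC2020 subject classifications:* Primary 62F40; secondary 15A24, 05C50.

*Keywords and phrases:* Bures–Wasserstein barycenter, graph Laplacian, off-diagonal decay, multiplier bootstrap.

## 1. Introduction

Denote by $\mathbb H_{++}(d)$ the cone of positive definite Hermitian $d\times d$ matrices, with the Bures–Wasserstein distance
$$d_{\mathrm B}^2(Q,S)=\operatorname{tr}Q+\operatorname{tr}S-2\operatorname{tr}(S^{1/2}QS^{1/2})^{1/2}.$$
A compactly supported law $P$ on this cone has a unique barycenter $Q_*$, the minimizer of $\mathbb E\,d_{\mathrm B}^2(Q,S)$. It is characterized by
$$\mathbb E\,T_{Q_*}^S=I,\qquad T_Q^S\overset{\rm def}=S^{1/2}(S^{1/2}QS^{1/2})^{-1/2}S^{1/2};\tag{1.1}$$
see Agueh and Carlier [2011] and Theorem 2.1 of Kroshnin et al. [2021a]. By uniqueness, $Q_*$ inherits the unitary symmetries of $P$, and it depends continuously on $P$ among laws on a fixed compact set. Given an i.i.d. sample $S_1,\dots,S_n$ and weights $u_i\ge0$, we write $Q_n$ for the empirical barycenter and $Q_u$ for the barycenter with weights proportional to $u_i$. If all weights vanish, we set $Q_u=Q_n$.

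We study the following spatial setting. Each of the $d$ nodes has a location in $\mathbb Z^k$, and at most $\nu$ nodes share a location. Let $|x-y|$ be the sup-distance between the locations of $x$ and $y$. For $\kappa\geq1$ put
$$\mathcal S\overset{\rm def}=\bigl\{S:\ \kappa^{-1}I\preccurlyeq S\preccurlyeq\kappa I,\quad (S^{-1})_{xy}=0\ \text{ if }|x-y|>1\bigr\}.$$
After a change of the unit of length, this covers $S=(L+rI)^{-1}$ for graphs with bounded weights and bounded edge lengths. For such inputs the constant vector is a common eigenvector. Hence $Q_*^{-1}-rI$ is the Laplacian of a signed graph, with edge weights $-(Q_*^{-1})_{xy}$.

### 1.1. *Motivation and goals*

Kroshnin et al. [2021b] propose to analyze brain connectomes and genome contact maps through barycenters of the matrices $(L_i+rI)^{-1}$, with uncertainty measured by the multiplier bootstrap. In these applications the nodes lie along a chromosome, on the cortex, or inside a volume. A long edge of the average graph would be read as a finding about the population. We ask whether the averaging itself can produce such an edge.

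Haasler and Frossard [2024] define Bures–Wasserstein means of graphs and point to spurious edges as a weakness of the harmonic and Karcher means. We know of no bound on such edges for the barycenter.

Analytic functions of banded matrices decay exponentially off the diagonal in any spatial dimension [Demko et al., 1984, Jaffard, 1990, Benzi and Golub, 1999]. This settles the case of two inputs, where the barycenter is explicit. Decay is also known for some Riccati equations [Massei and Saluzzi, 2024] and for the matrix Dyson equation [Ajanki et al., 2019]. These results do not cover (1.1). Its linearization is local only if the unknown solution is, so a direct argument is circular.

On the statistical side, the bootstrap bounds of Kroshnin et al. [2021b] concern the Frobenius and Bures–Wasserstein distances and require $n$ polynomial in $d$. The dimension-free and infinite-dimensional studies of Altschuler et al. [2021], Santoro and Panaretos [2023] and Kim et al. [2026] treat neither spatial decay nor simultaneous inference on entries.

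### 1.2. *Theoretical contribution*

Theorem 2.3 shows that for $k\le2$ and every law on $\mathcal S$,
$$|(Q_*)_{xy}|+|(Q_*^{-1})_{xy}|\le\mathtt Ce^{-\mathtt c|x-y|},$$
with constants depending only on $\nu$ and $\kappa$. Theorem 4.1 shows that this is false for $k=3$, even for graphs with non-negative weights. Thus barycenters are local for every $\nu$ and $\kappa$ if and only if $k\le2$.

For $k\le2$ we deduce that $\|Q_n-Q_*\|\lesssim\sqrt{\ln(dn)/n}$ in operator norm. The corresponding bound of Kroshnin et al. [2021b], which assumes no spatial structure, has order $d/\sqrt n$. Theorem 3.2 then validates their bootstrap for the largest error over the edges, with accuracy $(\ln^5(dn)/n)^{1/4}$.

The constants $\nu$ and $\kappa$ in the three-dimensional example are very large. We make no claim about typical three-dimensional data, or about the bootstrap when $k=3$.

### 1.3. *Proofs in a nutshell*

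Let $s$ have the arcsine density $\pi^{-1}(s(1-s))^{-1/2}$ on $[0,1]$. The identity $\mathbb E_s(sa+1-s)^{-1}=a^{-1/2}$ gives a standard formula for the geometric mean [Ando et al., 2004]:
$$T_Q^S=\mathbb E_sG,\qquad G\overset{\rm def}=\bigl(sQ+(1-s)K\bigr)^{-1},\qquad K\overset{\rm def}=S^{-1}.\tag{1.2}$$
The derivative of $T_Q^S$ in $Q$ is therefore $\boldsymbol{dT}_Q^S(X)=-\mathbb E_s\,sGXG$. We set $\boldsymbol F\overset{\rm def}=-\mathbb E\,\boldsymbol{dT}_{Q_*}^S$, acting on all complex matrices.

Following Combes and Thomas [1973], we conjugate (1.1) by a diagonal matrix $e^f$. The equation is stable in a Schatten norm with an exponent $p>2$, by the interpolation argument of Meyers [1963]. A tent function $f$ of radius $D$ and height $D^{1-2/p}$ perturbs $K$ by a bounded amount in that norm when $k\le2$. This gives stretched exponential decay, and a second pass makes the decay exponential.

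The counterexample is a chain of stages, each carrying a narrow bump in frequency space. The next stage smooths the bump, amplifies it, and keeps the part above a threshold. Narrowing the bump by a factor $m$ requires a gain of at least $m^2$, because its top is parabolic. The new bump acts back on the old one with strength equal to the gain times $m^{-k}$. This reaction can be small only if $k>2$. The dichotomy resembles the one for elliptic systems [De Giorgi, 1968], although the construction is different.

## 2. On locality in dimensions one and two

In Sections 2 and 3 we assume that $k\le2$ and $P(\mathcal S)=1$. The constants $\mathtt c,\mathtt C>0$ depend only on $\nu,\kappa$ unless stated otherwise. The only geometric facts used are the triangle inequality and
$$\#\{y:|x-y|\le R\}\le9\nu R^2,\qquad R\ge1.\tag{2.1}$$
The results therefore hold for any metric with quadratic volume growth.

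By (1.2), $T_Q^S$ increases with $S$. Thus (1.1) gives $\kappa^{-1/2}Q_*^{-1/2}\preccurlyeq I\preccurlyeq\kappa^{1/2}Q_*^{-1/2}$. From now on $G$ is evaluated at $Q_*$, and statements about it refer to all $s\in[0,1]$ and $S\in\mathcal S$. The spectra of $Q_*$ and $G$ lie in $[\kappa^{-1},\kappa]$. The operator $\boldsymbol F$ is self-adjoint for the Frobenius inner product, with spectrum in $[\kappa^{-2}/2,\kappa^2/2]$.

Call a matrix norm $\|\cdot\|_*$ *admissible*, with constant $B\ge1$, if $\|XY\|_*\le B\|X\|_*\|Y\|_*$ and
$$\max\bigl\{\|X\|,\ \|GX\|_*,\ \|XG\|_*,\ \|\boldsymbol F^{-1}X\|_*\bigr\}\le B\|X\|_*.$$
If $G'=(G^{-1}+\Delta)^{-1}$, then $G'-G=-G\Delta G-G\Delta(G'-G)$. For $\|\Delta\|_*\le1/(2B^2)$ it follows that
$$\|G'-G\|_*\le2B^2\|\Delta\|_*,\qquad\|G'-G+G\Delta G\|_*\le2B^4\|\Delta\|_*^2.\tag{2.2}$$

**LEMMA 2.1** (Schatten stability). *For $p=2+\kappa^{-4}$, the Schatten norm $\|\cdot\|_p$ is admissible with $B=B(\kappa)$.*

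PROOF. Only the bound on $\boldsymbol F^{-1}$ needs proof. The operator $\boldsymbol I-2\kappa^{-2}\boldsymbol F$ has norm at most $1-\kappa^{-4}$ with respect to the Frobenius norm, and at most $2$ with respect to the operator norm. By Riesz–Thorin interpolation for Schatten classes, its norm with respect to $\|\cdot\|_p$ is at most
$$(1-\kappa^{-4})^{2/p}\,2^{1-2/p}\le\exp\bigl(-\kappa^{-4}(2-\ln2)/p\bigr)<1.$$
The Neumann series gives the claim. □

For a real function $f$ on the nodes, viewed as a diagonal matrix, write $X^f=e^fXe^{-f}$. Let $\boldsymbol F^{-1}_{xy,x'y'}$ denote the coefficient of $X_{x'y'}$ in $(\boldsymbol F^{-1}X)_{xy}$.

**LEMMA 2.2** (Conjugation). *For an admissible norm there are $\varepsilon,\mathtt C>0$, depending only on $B$ and $\kappa$, with the following property. Call $f$ flat if $\|K^{tf}-K\|_*\le\varepsilon$ for all $t\in[0,1]$ and $S\in\mathcal S$. Then for flat $f$ and $g$,*
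$$|(Q_*)_{xy}|+|G_{xy}|\le\mathtt Ce^{f(y)-f(x)},\qquad|\boldsymbol F^{-1}_{xy,x'y'}|\le\mathtt Ce^{f(x')-f(x)+g(y')-g(y)}.$$

PROOF. Put $Y=Q_*^{tf}-Q_*$ and $\Delta=sY+(1-s)(K^{tf}-K)$. Then $G^{tf}=(G^{-1}+\Delta)^{-1}$. Conjugation fixes $I$, so $\mathbb E\,G^{tf}=I=\mathbb E\,G$. Hence
$$\boldsymbol FY=-\mathbb E\,(1-s)G(K^{tf}-K)G+\mathbb E\,(G^{tf}-G+G\Delta G).$$
Take $\varepsilon\le B^{-8}/10$. Whenever $\|Y\|_*\le2B^3\varepsilon$, bound (2.2) yields
$$\|Y\|_*\le B^3\varepsilon+8B^{11}\varepsilon^2<2B^3\varepsilon.$$
Since $Y$ is continuous in $t$ and vanishes at $t=0$, this bound holds up to $t=1$. Thus $\|Q_*^f-Q_*\|+\|G^f-G\|\le\mathtt C\varepsilon$, which gives the first claim.

Next let $\boldsymbol W(X)=e^fXe^g$. The operator
$$\boldsymbol{WFW}^{-1}(X)=\mathbb E\,sG^fX(G^g)^*$$
differs from $\boldsymbol F$ by at most $\mathtt C\varepsilon$ with respect to the Frobenius norm. For small $\varepsilon$ its inverse has norm at most $4\kappa^2$. Reading off the coefficients of the inverse gives the second claim. □

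**THEOREM 2.3** (Exponential locality). *Let $k\le2$. For every law $P$ on $\mathcal S$,*
$$|(Q_*)_{xy}|+|G_{xy}|\le\mathtt Ce^{-\mathtt c|x-y|},\qquad|\boldsymbol F^{-1}_{xy,x'y'}|\le\mathtt Ce^{-\mathtt c|x-x'|-\mathtt c|y-y'|}.\tag{2.3}$$
*In particular, the entries of $Q_*^{-1}$ and of $T_{Q_*}^S$, $S\in\mathcal S$, satisfy the first bound.*

PROOF. *First pass.* Fix a node $x$ and let $f(z)=b(D-|z-x|)_+$, where $D\ge1$ and $0<b\le1$. The entries of $K^{tf}-K$ are bounded by $2\kappa b$. By (2.1), this matrix has at most $9\nu$ non-zero entries in each row and column, and at most $36\nu D^2$ non-zero rows. Therefore $\|K^{tf}-K\|_p\le\mathtt CbD^{2/p}$.

So $f$ is flat for the norm of Lemma 2.1 when $b=\mathtt cD^{-2/p}$. Lemma 2.2 now gives (2.3) with each distance raised to the power $1-2/p>0$.

*Second pass.* Let $\omega_{xy}=(1+|x-y|)^{-3}$ and
$$\|X\|_\circ\overset{\rm def}=\max_{x,y}|X_{xy}|/\omega_{xy}.$$
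By (2.1), $\sum_z\omega_{xz}\le\mathtt C$. Since $z$ is at distance at least $|x-y|/2$ from $x$ or from $y$, also $\sum_z\omega_{xz}\omega_{zy}\le\mathtt C\omega_{xy}$. The first pass gives $|G_{xy}|\le\mathtt C\omega_{xy}$ and $|\boldsymbol F^{-1}_{xy,x'y'}|\le\mathtt C\omega_{xx'}\omega_{yy'}$. Together with the Schur test, these bounds show that $\|\cdot\|_\circ$ is admissible.

For $f(z)=-b|z-x|$ we have $\|K^{tf}-K\|_\circ\le\mathtt Cb$, so $f$ is flat for a small constant $b$. Lemma 2.2 gives (2.3). Finally, $Q_*^{-1}$ is $G$ at $s=1$, and $T_{Q_*}^S=\mathbb E_sG$. □

**COROLLARY 2.4** (Distant data do not matter). *Let $(S,S')$ be a random pair in $\mathcal S$ whose inverses have the same rows at all nodes within distance $R$ of $x$. Then the two barycenters satisfy $\max_y|(Q_*-Q_*')_{xy}|\le\mathtt Ce^{-\mathtt cR}$.*

PROOF. The matrices $((1-t)K+tK')^{-1}$ belong to $\mathcal S$. By the implicit function theorem, their barycenter has derivative $-\boldsymbol F^{-1}\mathbb E\,(1-s)G(K'-K)G$ in $t$. By (2.3), the entries in row $x$ of this derivative are at most $\mathtt Ce^{-\mathtt cR}$. □

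## 3. Multiplier bootstrap for the edge weights

Let the $S_i$ be real. Let the weights $u_i\ge0$ be i.i.d., sub-Gaussian and independent of the data, with $\mathbb E u_i=\operatorname{Var}u_i=1$. Constants may now also depend on $\|u_1\|_{\psi_2}$. For $n\ge3$ put
$$\mathrm x=\ln(dn),\qquad T_i=T_{Q_*}^{S_i}-I,\qquad\psi_i=-Q_*^{-1}(\boldsymbol F^{-1}T_i)Q_*^{-1}.$$
The $\psi_i$ are centred, and $\|\psi_i\|_\circ\le\mathtt C$ by Theorem 2.3.

**LEMMA 3.1** (Linearization). *Let $\mathrm x\le\mathtt cn$. With joint probability at least $1-n^{-2}$, both for $w_i=1$ and for $w_i=u_i$, the weighted barycenter $Q_w$ satisfies*
$$\|Q_w-Q_*\|_\circ\le\mathtt C\sqrt{\frac{\mathrm x}n},\qquad\Bigl\|Q_w^{-1}-Q_*^{-1}-\frac1n\sum_iw_i\psi_i\Bigr\|_\circ\le\mathtt C\frac{\mathrm x}n.$$
*The same bounds hold in operator norm.*

PROOF. Let $\overline w$, $\overline T_w$ and $\boldsymbol F_w$ be the averages of $w_i$, $w_iT_i$ and $-w_i\boldsymbol{dT}_{Q_*}^{S_i}$. Their means are $1$, $0$ and $\boldsymbol F$. By (2.3), the coefficients of the last two summands have $\psi_1$-norms at most $\mathtt C\omega_{xy}$ and $\mathtt C\omega_{xx'}\omega_{yy'}$. Bernstein's inequality and a union bound over $O(d^4)$ coefficients give, with the stated probability,
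$$|\overline w-1|+\|\overline T_w\|_\circ+\|\boldsymbol F_w-\boldsymbol F\|_{\circ\to\circ}\le\mathtt C\sqrt{\mathrm x/n}.$$

Let $Q_*+Y_t$ be the barycenter of the measure $(1-t)P+\frac tn\sum_iw_i\delta_{S_i}$, normalized to mass one. Expand its equation (1.1) using (2.2). As long as $\|Y_t\|_\circ\le\mathtt c$, we get
$$\|Y_t-t\boldsymbol F^{-1}\overline T_w\|_\circ\le\mathtt C\sqrt{\mathrm x/n}\,\|Y_t\|_\circ+\mathtt C\|Y_t\|_\circ^2.$$
Continuity from $Y_0=0$ gives $\|Y_1\|_\circ\le\mathtt C\sqrt{\mathrm x/n}$, and then $\|Y_1-\boldsymbol F^{-1}\overline T_w\|_\circ\le\mathtt C\mathrm x/n$. Applying (2.2) with $s=1$ gives the expansion of the inverse. □

Fix a set $\mathcal E$ of pairs of nodes and let $\rho(Q,Q')=\max_{(x,y)\in\mathcal E}|(Q^{-1}-Q'^{-1})_{xy}|$.

**THEOREM 3.2** (Bootstrap validity). *Let $k\le2$, and assume $\operatorname{Var}(\psi_1)_{xy}\ge b>0$ on $\mathcal E$. With $P$-probability at least $1-2/n$,*
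$$\sup_{z\ge0}\bigl|\mathbb P_u\{\rho(Q_u,Q_n)\le z\}-\mathbb P\{\rho(Q_n,Q_*)\le z\}\bigr|\le\mathtt C\Bigl(\frac{\ln^5(dn)}n\Bigr)^{1/4}.$$
*Here $\mathbb P_u$ is conditional on the data, and $\mathtt C$ also depends on $b$.*

PROOF. We use three facts about centred vectors in $\mathbb R^m$ whose coordinates have variances bounded below.

1. A normalized sum of $n$ independent vectors with uniformly sub-Gaussian coordinates is within $\mathtt C(\ln^5(mn)/n)^{1/4}$ of the Gaussian law with the same covariance, uniformly over rectangles.
2. Gaussian laws whose covariances differ entrywise by at most $\Delta$ are within $\mathtt C\sqrt\Delta\ln(2m)$ of each other on rectangles.
3. The maximum modulus of a Gaussian vector falls in a given interval of length $\epsilon$ with probability at most $\mathtt C\epsilon\sqrt{\ln(2m)}$.

The first two are due to Chernozhukov et al. [2022]. The third is Nazarov's inequality; see Chernozhukov et al. [2017].

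We may assume $\mathrm x^5\le\mathtt cn$. By Lemma 3.1, the statistics $\sqrt n\rho(Q_n,Q_*)$ and $\sqrt n\rho(Q_u,Q_n)$ are within $\mathtt C\mathrm x/\sqrt n$ of the maximum moduli over $\mathcal E$ of
$$n^{-1/2}\sum_i\psi_i\qquad\text{and}\qquad n^{-1/2}\sum_i(u_i-1)\psi_i.$$
By Markov's inequality, the exceptional event has $\mathbb P_u$-probability at most $1/n$, outside a set of samples of probability $1/n$. Outside another such set, Hoeffding's inequality shows that the conditional covariance of the second sum is entrywise within $\mathtt C\sqrt{\mathrm x/n}$ of the covariance of the first.

Apply fact 1 to both sums, fact 2 to the two Gaussian laws, and fact 3 to the remainders. The total error is at most $\mathtt C(\mathrm x^5/n)^{1/4}+\mathtt C\mathrm x^{3/2}n^{-1/2}$, and the first term dominates. □

## 4. Long-range edges in dimension three

**THEOREM 4.1** (Failure of locality). *There are constants $\nu,\kappa$ and $\mathtt c>0$ with the following property. For every $D$ there exist nodes in $\mathbb Z^3$ and a finitely supported law $P$ on matrices $(L+I)^{-1}\in\mathcal S$, where each $L$ is a graph Laplacian with non-negative weights, such that:*

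1. *the block of $Q_*$ between some two sets of nodes at distance greater than $D$ has operator norm at least $\mathtt c$;*
2. *some node $x$ satisfies $\sum_{y:|x-y|>D}|(Q_*^{-1})_{xy}|\ge\mathtt c$.*

By continuity, the same holds with $\mathtt c/2$ for the empirical barycenter of a suitable finite sample.

### 4.1. *Networks*

A *network* has a finite set of nodes, split into *layers*, a rational *cost* $c_v>0$ at each node, and a list of *terms*. A term is a random real symmetric matrix $M$ on a union of layers. It takes finitely many values, and its *margins* $M_{vv}-\sum_{v'\ne v}|M_{vv'}|$ are positive.

A *state* is a positive definite matrix $Q$ that is block diagonal with respect to the layers. Let $\mathcal D$ erase all entries between different layers. The *price* of a term is
$$\mathsf P_M(Q)\overset{\rm def}=\mathcal D\,\mathbb E\,T_Q^{M^{-1}},$$
computed on the layers of the term and extended by zero. An *equilibrium* is a state with $\sum_M\mathsf P_M(Q)=\operatorname{diag}(c_v)$. The next two lemmas are proved in Appendix A.

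**LEMMA 4.2** (Networks are barycenters of graphs). *Suppose that the terms fall into five classes, that terms in one class use disjoint layers, and that the first class consists of one single-layer term for each layer. Then there is a unique equilibrium $Q$, and it is continuous in the probabilities defining the terms.*

*Choose $c^*$ so that all $m_v=c^*/c_v$ are integers, and let $\mathsf m=\operatorname{diag}(m_v)$. There are $r>0$ and a random graph, on $2m_v$ copies of each node $v$, such that the barycenter of $(L+rI)^{-1}$ satisfies*
$$\mathcal J^\top Q_*\mathcal J=\mathsf m^{-1/2}Q\,\mathsf m^{-1/2}.$$
*Here $\mathcal J$ is an isometry and $\mathcal Je_v$ is supported on the copies of $v$. Copies of distinct nodes are adjacent only if some term has a non-zero entry between these nodes. Both $1/r$ and $\|L\|$ are bounded in terms of $c^*$, $\max m_v$, and the norms and margins of the terms.*

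A *bundle* is a matrix $\mathsf V$ with entries $0,\pm1$ whose columns have disjoint supports of a common size $m$, each meeting every layer at most once.

**LEMMA 4.3** (Bundles). *Let $w,q,\varepsilon>0$. Consider states with $qI\preccurlyeq Q\preccurlyeq4I$, and fix a diagonal one, $Q^0$. Each bundle can be implemented by two terms $M_1,M_2$ with total price*
$$w\,\mathcal D\bigl[\mathsf V(\mathsf V^\top Q\mathsf V)^{-1/2}\mathsf V^\top\bigr]+\varepsilon I+\mathsf e(Q).$$
*The error satisfies $\mathsf e(Q^0)=0$ and is $\mathtt C(q)\varepsilon$-Lipschitz in both the operator and the Frobenius norm. The terms have off-diagonal entries only inside the supports of the columns. Their norms and inverse margins are bounded in terms of $m,w,q,\varepsilon$. On each layer $\Gamma$,*
$$\|(M_1^{-1})_\Gamma\|^{1/2}+\|(M_2^{-1})_\Gamma\|^{1/2}\le w+5\varepsilon.$$

### 4.2. *The cascade*

We fix the parameters
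$$\eta,\quad a,\quad\ell,\quad R_0,\quad\delta,\quad N,\quad\alpha,\quad\varepsilon$$
in this order, each depending only on the preceding ones. The numbers $\eta,a,\delta,\varepsilon$ are small positive rationals, and $\ell,R_0,N,\alpha$ are large powers of two. Put
$$\lambda=\ell^{-8},\qquad\gamma=\ell^{15},\qquad\theta=a\gamma\lambda/4,\qquad R_j=\ell^{3j}R_0,\qquad A_j=aR_j^{-3}.$$

Given $J$, let $\Lambda_0$ be the three-dimensional discrete torus of side $2^{J+4}R_J$, and let $\Lambda_j=2^j\Lambda_0$ for $j\le J$. Convolution kernels on $\Lambda_j$ are written in units of its mesh $2^j$.

Stage $j$ has $N$ *output* layers and, if $j\ge1$, also $N$ *input* layers. Each is a copy of $\Lambda_j$. The background state $Q^0$ equals $I$ on input layers and $q_jI$ on output layers, where $q_0=1$ and $q_j=\delta$ for $j\ge1$. We write $X$ and $Y$ for the blocks of a state on output and input layers. The terms are as follows.

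**(a) Seed.** Each layer of stage $0$ carries $M=\alpha^{-2}(I-W)$, where $W$ is convolution with $A_0\mathbf 1\{|z|\le2R_0\}$.

**(b) Scalar terms.** For $j\ge1$, each layer carries a multiple of $I$. The multiple is chosen so that the price is $\theta(X/\delta)^{-1/2}$ on output layers and $Y^{-1/2}$ on input layers.

**(c) Ties.** For $j\ge1$, the $i$th input and output layers are joined by a bundle with $w=\alpha\sqrt{1+\delta}$. It has one column per site, with entry $1$ in both layers.

**(d) Readers.** The output layers of stage $j$ and the input layers of stage $j+1$ are joined by a random bundle with $w=\gamma\sqrt{N(1+\lambda q_j)}$. Choose $\lambda N$ of these output layers uniformly. The column of a site $z\in\Lambda_{j+1}$ has entry $1$ at $z$ in each chosen layer, and entry $\sigma_i(z)$ at $z$ in the $i$th input layer.

The sign fields $\sigma_1,\dots,\sigma_N$ are independent of each other and of the chosen layers. With probability $\vartheta_j$, a field takes independent fair signs on the cubes of a uniformly shifted grid of side $R_j$. Otherwise it takes independent fair signs at all sites. Its covariance is
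$$\mu(z)=\vartheta_j\phi(z)+(1-\vartheta_j)\mathbf 1\{z=0\},\qquad\phi(z)=\prod_{i=1}^3(1-|z_i|/R_j)_+.$$

The cost of a node is the sum of the prices of its terms at $Q^0$, except that the seed contributes $\alpha$. The costs take finitely many rational values, independent of $J$ and of the $\vartheta_j$.

Let $\mathcal N_j$ be the network made of stages $0,\dots,j$. Lemma 4.2 applies to it: terms (a) and (b) form one class, and (c) and (d) give two classes each. By uniqueness, the equilibrium is invariant under translations by $\Lambda_j$ and under permutations of the $N$ copies within a stage. In particular, all output layers of the last stage carry the same convolution operator. Denote its kernel by $q_j\mathbf 1\{z=0\}+\chi_j(z)$.

**LEMMA 4.4** (Cascade). *The parameters can be fixed, with $\eta\le1/40$, so that for every $J$ there are $\vartheta_0,\dots,\vartheta_{J-1}\in[0,1]$ for which, for all $j\le J$,*
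$$\|\chi_j\|_{\ell_2}\le R_j^{-3/2},\qquad\|\chi_j-A_j\|_{\ell_2(|z|\le2R_j)}\le\eta aR_j^{-3/2}.\tag{4.1}$$

Appendix B contains the proof.

PROOF OF THEOREM 4.1. *A large block.* In an output layer of stage $J$, take the cube $E=\{0\le z_i<R_J/2\}$ and its translate $E'=E+R_Je_1$. Pair the equilibrium with their normalized indicators. The result is $\sum_z\chi_J(z)w(z)$, where $0\le w\le1$, $\sum w=R_J^3/8$, and $w$ is supported on $|z|\le2R_J$. By (4.1) and the Cauchy–Schwarz inequality, it is at least $a/8-\eta a\ge a/10$.

Apply Lemma 4.2 and divide $L$ by $r$. This gives graphs with $\|L\|\le\mathtt C$, for which the block of $Q_*$ between the copies of $E$ and $E'$ has norm at least $\mathtt c$. Both constants are independent of $J$.

*Locations.* For $x\in\Lambda_0$, let $v(x)$ be the largest $j\le J$ with $x\in\Lambda_j$. This is the least 2-adic valuation of the coordinates of $x$, truncated at $J$. Choose a coordinate direction $e(x)$ such that this minimum is attained among the other two coordinates. Place all nodes of stage $j$ over $x$ at the point $x+je(x)$.

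Suppose that sites $x,x'$ with the same direction use a common point. Their other two coordinates agree, so $v(x)=v(x')=v$. Their remaining coordinates differ by a multiple of $2^v$ of size at most $v$. Hence $x=x'$. Each point therefore receives at most three pairs $(x,j)$, and so a bounded number of nodes. All edges have length at most $2R_0$.

Fold the torus onto a box by reflecting each coordinate. This map is 1-Lipschitz and at most eight-to-one, and it does not move the nodes over $E\cup E'$. Then divide the locations by $2R_0$ and round down. Now $P(\mathcal S)=1$ with $\nu,\kappa$ independent of $J$, while the distance $D_J$ between the two sets tends to infinity. This proves claim 1.

*Edge weights.* Let $f$ be the distance to the first set, divided by $D_J$ and truncated at $1$. Claim 1 gives $\|[Q_*,f]\|\ge\mathtt c$. Since $[Q_*,f]=-Q_*[Q_*^{-1},f]Q_*$, the Schur test provides a node $x$ with
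$$\sum_y|(Q_*^{-1})_{xy}|\,|f(x)-f(y)|\ge\mathtt c\kappa^{-2}.$$
The nodes with $|x-y|\le D$ contribute at most $\kappa\nu(2D+1)^3D/D_J$. Taking $J$ large and decreasing $\mathtt c$ proves claim 2. □

## APPENDIX A: NETWORKS

We first record two properties of prices. Let $G,G'$ be the resolvents (1.2) at states $Q,Q'$, with $K=M$, and let $\Delta=Q'-Q$. The resolvent identity gives
$$\langle\mathsf P_M(Q)-\mathsf P_M(Q'),\Delta\rangle=\mathbb E\,s\operatorname{tr}(G\Delta G'\Delta)\ge0.\tag{A.1}$$
Next, $T=T_Q^{M^{-1}}$ satisfies $TQT=M^{-1}$. Since $Q$ is block diagonal, $T_\Gamma Q_\Gamma T_\Gamma\preccurlyeq(M^{-1})_\Gamma$ on each layer. Conjugating by $Q_\Gamma^{1/2}$ and taking square roots yields
$$0\preccurlyeq T_\Gamma\preccurlyeq\|(M^{-1})_\Gamma\|^{1/2}Q_\Gamma^{-1/2}.\tag{A.2}$$

PROOF OF LEMMA 4.2. A term $M$ has the same price as $i$ copies of $i^2M$ together. By splitting the single-layer terms in this way, we may assume that each class covers all layers.

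Choose a class uniformly and take the direct sum of its terms. Conjugate it by independent fair signs, one per layer, and multiply it by $(c^*/5)^2$. Call the result $M$. For every state, $\mathbb E\,T_Q^{M^{-1}}$ is the total price divided by $c^*$.

Put $K=\mathsf m^{-1/2}M\mathsf m^{-1/2}$. By (1.2), a state $Q$ is an equilibrium exactly when $\mathsf m^{-1/2}Q\,\mathsf m^{-1/2}$ is the barycenter of $K^{-1}$. That barycenter is block diagonal by sign symmetry. Existence, uniqueness and continuity follow.

To obtain a graph we use a weighted form of the doubling of Gremban [1996]. The vertices are $(v,\sigma,i)$, with $\sigma=\pm1$ and $i\le m_v$. For $v\ne v'$, join $(v,\sigma,i)$ to $(v',\sigma',i')$ with weight $|M_{vv'}|/(m_vm_{v'})$ whenever $\sigma\sigma'M_{vv'}<0$. Let $d_v$ be the margin of $M$ at $v$, and let $r$ be the least possible value of $d_v/m_v$. Join $(v,+,i)$ to $(v,-,i)$ with weight $(d_v/m_v-r)/2$.

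For $(\mathcal Jg)(v,\sigma,i)=\sigma g_v/\sqrt{2m_v}$, substitution gives $(L+rI)\mathcal J=\mathcal JK$. The range of $\mathcal J$ thus reduces every $(L+rI)^{-1}$, and the barycenter splits accordingly. □

PROOF OF LEMMA 4.3. Let $\Pi=\mathsf V\mathsf V^\top/m$, an orthogonal projection, and set
$$M_1=(mw^2)^{-1}I+\omega(I-\Pi).$$
Its margins are at least $(mw^2)^{-1}$, and $M_1^{-1}=w^2\mathsf V\mathsf V^\top+O(1/\omega)$. The layer blocks of $\mathsf V\mathsf V^\top$ have norm at most one.

The resolvents $(sQ+(1-s)M_1)^{-1}$ are bounded by $\max(1/q,mw^2)$. For $s<1$, the Schur complement formula shows that they converge, as $\omega\to\infty$, to
$$\mathsf V\bigl(s\mathsf V^\top Q\mathsf V+(1-s)w^{-2}I\bigr)^{-1}\mathsf V^\top.$$
The convergence is in operator norm, uniformly in $Q$ and $\mathsf V$. The arcsine average of the limit is $w\mathsf V(\mathsf V^\top Q\mathsf V)^{-1/2}\mathsf V^\top$.

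Let $\mathsf e_1(Q)$ be the difference between $\mathsf P_{M_1}(Q)$ and its limit. The identity $G-G'=sG(Q'-Q)G'$ passes to the limit. Hence, for large $\omega$, both $\|\mathsf e_1\|$ and the Lipschitz constants of $\mathsf e_1$ in the two norms are at most $\varepsilon/2$.

The matrix $E_0=\varepsilon I-\mathsf e_1(Q^0)$ is diagonal, since a column meets each layer at most once. Its entries lie in $[\varepsilon/2,3\varepsilon/2]$. Take $M_2=(E_0^2Q^0)^{-1}$. Its price at $Q^0$ is $E_0$, and $\|M_2^{-1}\|^{1/2}\le3\varepsilon$. Finally, $\mathsf P_{M_2}=\varepsilon\mathsf P_{\varepsilon^2M_2}$ and $\varepsilon^2M_2\succcurlyeq I/9$, so this price is $\mathtt C(q)\varepsilon$-Lipschitz. □

## APPENDIX B: THE CASCADE

This appendix proves Lemma 4.4. Here $\mathtt c$ and $\mathtt C$ are absolute constants.

**A priori bounds.** For large $\alpha$ all costs lie in $[\alpha,2\alpha]$, and the coefficients in (A.2) add up to at most $2\alpha$ on each layer. Therefore every equilibrium satisfies $Q\preccurlyeq4I$.

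The price of a single-layer term is at least $\|M\|^{-1/2}Q_\Gamma^{-1/2}$ and at most $2\alpha I$. Hence $Q\succcurlyeq qI$ for some $q\le\delta$ that does not depend on $\varepsilon$, $J$ or the $\vartheta_j$. We use this $q$ in Lemma 4.3.

We also need the following bound, obtained by expanding in the two eigenbases. For $0\prec X,X'\preccurlyeq8I$,
$$\langle X^{-1/2}-X'^{-1/2},X'-X\rangle\ge\mathtt c\|X'-X\|_F^2.\tag{B.1}$$

**The seed.** The equilibrium of $\mathcal N_0$ is $(I-W)^{-1}$. We have $\|W\|\le125a$, and the kernel of $W$ has $\ell_2$-norm at most $12aR_0^{-3/2}$. So $\chi_0$ differs from this kernel by at most $\mathtt Ca^2R_0^{-3/2}$ in $\ell_2$. This gives (4.1) for small $a$.

**Notation for one step.** Assume (4.1) for $j$ and attach stage $j+1$. Put
$$R=R_j,\qquad\varrho=R^{-3/2},\qquad\vartheta=\vartheta_j,\qquad h_0=1+\lambda q_j.$$
Let $\tau=\operatorname{tr}/|\Lambda_{j+1}|$, and let $\langle\cdot,\cdot\rangle_\tau$ and $\|\cdot\|_\tau$ be the associated inner product and norm. For a convolution operator on $\Lambda_{j+1}$, $\tau$ is the mean of its Fourier symbol. Its $\tau$-norm equals both the $\ell_2$-norm of its kernel and the root mean square of its symbol. We write $\mu Z$ for the operator with kernel $\mu(z)Z(z)$. Note that $\|\mu\|_{\ell_2}\le R^{3/2}$.

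Let $X$ and $X+\Delta$ be the output blocks of stage $j$ in $\mathcal N_j$ and $\mathcal N_{j+1}$. Let $U_0$ and $U$ be the compressions of $X-q_jI$ and $X+\Delta-q_jI$ to $\Lambda_{j+1}$. Both are convolution operators, and
$$U_0(z)=\chi_j(2z),\qquad\|U_0\|_\tau\le\varrho,\qquad\|X-q_jI\|_\tau\le\sqrt8\varrho,\qquad\|U-U_0\|_\tau\le\|\Delta\|_\tau.$$
Write the input and output blocks of the new stage as $I-Z$ and $\delta I+Z'$, and put
$$\Sigma=\varrho+\|\Delta\|_\tau+\|Z\|_\tau+\|Z'\|_\tau.$$
The symbol $o(\Sigma)$ denotes a matrix of $\tau$-norm at most $\epsilon\Sigma$, where the choices of $N$ and $\varepsilon$ make $\epsilon$ as small as desired, uniformly in $j,J,\vartheta$. The errors $\mathsf e$ of the new bundles are $o(\Sigma)$.

**Step 1: the equations.** Define
$$\varphi_1(z)=(1-z)^{-1/2}-1,\qquad\varphi_2(z)=\theta\bigl[1-(1+z/\delta)^{-1/2}\bigr],$$
$$\mathsf p=\alpha\Bigl[\Bigl(I+\frac{Z'-Z}{1+\delta}\Bigr)^{-1/2}-I\Bigr].$$
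Both functions increase and vanish at zero. The matrices $\varphi_1(Z)$, $-\varphi_2(Z')$ and $\mathsf p$ are the changes of the scalar and tie prices from their background values, up to bundle errors.

We first bound $I-Z$ from below, independently of $N$ and $\alpha$. The reader's price is non-negative, and bundle errors are small in operator norm. So the equilibrium equations give, at every frequency,
$$\mathsf p+\varphi_1(Z)\le\gamma+1,\qquad\mathsf p\ge\varphi_2(Z')-1.$$
Consider a frequency where $Z>0$. If $Z'\ge0$ then $\mathsf p\ge-1$, and if $Z'<0$ then $\mathsf p>0$. In both cases $\varphi_1(Z)\le\gamma+2$. Hence $I-Z\succcurlyeq(\gamma+3)^{-2}I$.

For the reader, $\mathsf V^\top Q\mathsf V=N\widetilde H$, where
$$\widetilde H=h_0I+\lambda U-\frac1N\sum_i\sigma_iZ\sigma_i,\qquad H\overset{\rm def}=\mathbb E\widetilde H=h_0I+\lambda U-\mu Z.$$
Both matrices dominate $(\gamma+3)^{-2}I$, and $\mathbb E\|\widetilde H-H\|_\tau^2\le\|Z\|_\tau^2/N$. A scalar Lipschitz function is Lipschitz on Hermitian matrices in the Frobenius norm, with the same constant. Replacing $\widetilde H$ by $H$ therefore changes the price on each layer by $o(\Sigma)$.

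Put $\Phi=I-(H/h_0)^{-1/2}$ and $\Theta=\gamma\,\mu\Phi$. The equations on the new stage become
$$\mathsf p+\varphi_1(Z)=\Theta+o(\Sigma),\qquad\mathsf p-\varphi_2(Z')=o(\Sigma).\tag{B.2}$$
On each output layer of stage $j$, the reader's price minus its contribution to the cost is $-\gamma\lambda\Phi+o(\Sigma)$, with $\Phi$ extended by zero.

**Step 2: the energy bound.** Subtract the equations of $\mathcal N_j$ from those of $\mathcal N_{j+1}$ on the old layers, and pair the result with the difference of the two states. By (A.1), all old terms contribute with the same sign.

The terms of stage $j$ contribute at least $\mathtt cN\|\Delta\|_\tau^2$. For the seed this follows from (A.1), because its price is $\alpha\mathsf P_{I-W}$ and the corresponding resolvents dominate $I/4$. For $j\ge1$, let $\Delta_Y$ be the change of the input block. By (B.1), each tie and input scalar term together give $\mathtt c\|\Delta+\Delta_Y\|_\tau^2+\mathtt c\|\Delta_Y\|_\tau^2$, and this absorbs the Lipschitz error of the tie. Thus
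$$\mathtt c\|\Delta\|_\tau^2+\gamma\lambda\langle\Phi,U-U_0\rangle_\tau\le o(\Sigma^2).$$

Next pair the equations (B.2) with $Z$ and $-Z'$ and add them. Using (B.1), we get
$$\mathtt c\|Z\|_\tau^2+\mathtt c\alpha\|Z-Z'\|_\tau^2-\gamma\langle\Phi,\mu Z\rangle_\tau\le o(\Sigma^2).$$

The two terms involving $\Phi$ add up to $\gamma\langle\Phi,H-h_0I-\lambda U_0\rangle_\tau$. At each frequency, $\Phi$ has the sign of $H-h_0$. So the product can be negative only if $H$ lies between $h_0$ and $h_0+\lambda U_0$. Both endpoints are at least $1$, and hence $|\Phi|\le\lambda|U_0|$ there. The sum is therefore at least $-\gamma\lambda^2\varrho^2=-\varrho^2/\ell$. Absorbing $o(\Sigma^2)$, we obtain
$$\|\Delta\|_\tau^2+\|Z\|_\tau^2+\alpha\|Z-Z'\|_\tau^2\le\mathtt C\varrho^2/\ell.\tag{B.3}$$

In particular, $\Sigma\le\mathtt C\varrho$. The symbol of $\mu Z$ is bounded by $\|\mu\|_{\ell_2}\|Z\|_\tau\le\mathtt C\ell^{-1/2}$, and $\|U\|\le4$. Consequently, at every frequency,
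$$\Phi=\tfrac12(\lambda U-\mu Z)\bigl(1+O(\ell^{-1/2})\bigr).\tag{B.4}$$
This gives $\|\Phi\|_\tau\le\mathtt C\varrho$ and $\|\Theta\|_\tau\le\mathtt C\gamma\varrho$. For large $R_0$, the kernel of $\Phi$ also satisfies $\gamma|\Phi(0)|\le\eta\theta$.

**Step 3: the threshold.** Let $\zeta:\mathbb R\to(-\delta,1)$ be the inverse of $\varphi_1+\varphi_2$, and let
$$h(f)=1-\bigl(1+(f-\theta)_+\bigr)^{-2}.$$
We may assume $\theta\ge2$. We claim that
$$|\zeta(f)-h(f)|\le\mathtt C\delta^{1/4}|f|.\tag{B.5}$$

If $f\le\theta/2$, then $h(f)=0$. The number $y=\varphi_2(\zeta)/\theta$ satisfies $y\le1/2$ and $|y|\le|f|/\theta$. So $|\zeta|=\delta|(1-y)^{-2}-1|\le16\delta|f|/\theta$.

If $f>\theta/2$, then $\zeta=1-(1+f-\varphi_2(\zeta))^{-2}\ge h(f)$. Either $\zeta\le\sqrt\delta$, or $\theta-\varphi_2(\zeta)\le\theta\delta^{1/4}$. In both cases $\zeta-h(f)\le2\theta\delta^{1/4}$. This proves (B.5).

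By (B.2), $\varphi_1(Z)+\varphi_2(Z')=\Theta+o(\Sigma)$. By monotonicity, the value of $\zeta$ at the left-hand side lies between $Z$ and $Z'$ at every frequency. Set $\Psi=h(\Theta)$, so that $0\preccurlyeq\Psi\preccurlyeq I$. Since $h$ is 2-Lipschitz, (B.3) and (B.5) give, for suitable $\delta,N,\alpha,\varepsilon$,
$$\|Z-\Psi\|_\tau+\|Z'-\Psi\|_\tau\le\mathtt C\bigl(\alpha^{-1/2}+\gamma\delta^{1/4}+o(1)\bigr)\varrho\le\ell^{-9}\varrho.\tag{B.6}$$
All estimates so far hold for every $\vartheta\in[0,1]$.

**Step 4: the choice of $\vartheta$.** Suppose that
$$\tau(\Psi)\le A_{j+1}=a\ell^{-9}R^{-3}.\tag{B.7}$$
The kernel of $\Psi$ is bounded by $\tau(\Psi)$, so (B.6) gives $\|\mu Z\|_\tau\le2\ell^{-9}\varrho=2\lambda\varrho/\ell$. This is where the third dimension is used. By (B.3) and (B.4), for large $\ell$,
$$\|2\Phi/\lambda-U_0\|_\tau\le\mathtt C\ell^{-1/2}\varrho\le\eta a\varrho.$$
Together with (4.1), this shows that for $|z|<R$,
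$$\Phi(z)=\tfrac12\lambda A_j\bigl(1+\beta(z)\bigr),\qquad\sum_{|z|<R}|\beta(z)|\le6\eta R^3.$$
The symbol of $\Theta$ at a frequency $\xi\in[-\pi,\pi]^3$ is therefore
$$\widehat\Theta(\xi)=2\theta\vartheta R^{-3}\sum_z\phi(z)\bigl(1+\beta(z)\bigr)\cos(z\cdot\xi)+(1-\vartheta)\gamma\Phi(0).$$
The Fejér kernel satisfies $\sum_z\phi(z)=R^3$ and
$$R^{-3}\sum_z\phi(z)\bigl(1-\cos(z\cdot\xi)\bigr)=1-\prod_{i=1}^3\Bigl(\frac{\sin(R\xi_i/2)}{R\sin(\xi_i/2)}\Bigr)^2\asymp\min(1,R^2|\xi|^2).$$
Moreover, $1-\cos(z\cdot\xi)\le\mathtt C\min(1,R^2|\xi|^2)$ on the support of $\phi$. For a small absolute $\eta$ we conclude that
$$\widehat\Theta(0)=2\theta\bigl(\vartheta+O(\eta)\bigr),\qquad\widehat\Theta(0)-\widehat\Theta(\xi)\asymp\theta\vartheta\min(1,R^2|\xi|^2).\tag{B.8}$$

A ball of radius $t\le\pi$ around zero contains at least a fraction $\mathtt ct^3$ of all frequencies. If (B.7) held at $\vartheta=1$, then (B.8) would give $\widehat\Psi\ge1/2$ on a ball of radius $\mathtt c/R$. This would force $\tau(\Psi)\ge\mathtt cR^{-3}>A_{j+1}$. So (B.7) fails at $\vartheta=1$.

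At $\vartheta=0$ we have $\widehat\Theta=\gamma\Phi(0)<\theta$, so $\Psi=0$. By continuity we can choose $\vartheta$ with $\tau(\Psi)=A_{j+1}$. For this choice (B.8) holds and $\widehat\Theta(0)>\theta$. Hence $\vartheta\ge1/4$.

**Step 5: the new bump is narrow.** Let $\widehat\Psi(\xi)>0$, and put $t=\ell^3\min(1,R|\xi|)$. By (B.8),
$$\widehat\Theta-\theta\ge\mathtt c\theta\ell^{-6}t^2\ge\mathtt ca\ell t^2$$
on the ball of radius $\mathtt ct/R_{j+1}$ around zero. Comparing with $\tau(\Psi)=aR_{j+1}^{-3}$ gives
$$\min(1,a\ell t^2)\,t^3\le\mathtt Ca.$$
So $t\le\mathtt C\max(a^{1/3},\ell^{-1/5})\le\mathtt Ca^{1/3}$ for large $\ell$. Thus $\widehat\Psi$ is supported on $|\xi|\le\mathtt Ca^{1/3}/R_{j+1}$.

Since $\widehat\Psi$ takes values in $[0,1]$ and has mean $A_{j+1}$, Fourier inversion gives
$$\|\Psi\|_\tau\le\sqrt a\,R_{j+1}^{-3/2},\qquad|\Psi(z)-A_{j+1}|\le\mathtt Ca^{2/3}A_{j+1}\quad\text{for }|z|\le2R_{j+1}.$$
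Finally, $\chi_{j+1}$ is the kernel of $Z'$, and $\|Z'-\Psi\|_\tau\le\ell^{-9/2}R_{j+1}^{-3/2}$ by (B.6). With $a$ small in terms of $\eta$, and $\ell$ large in terms of both, these bounds give (4.1) for $j+1$. No requirement on the parameters depended on $j$ or $J$, so the induction is complete. □
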